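# When Are the Predicates Learned from Action Traces Derived Predicates? A Dichotomy

Claude

*Autonomous unpublished manuscript*

## Abstract

The SIFT algorithm learns lifted STRIPS models from action traces, and in doing so it finds predicates that the hidden domain does not have. In experiments, these look like derived predicates. We ask whether they must be, and show that the answer is determined by a graph built from the mutex invariants of the instances. If the graph is acyclic, every valid SIFT feature has a computable first-order definition over the hidden predicates. If the domain is also dead-end free, validity is decidable, and plain traces of computable length suffice to establish it. If the graph has a cycle, some domain with these invariants has a valid feature that no PDDL axioms define, even with recursion and negation, and validity is undecidable even without dead-ends. We also show that with dead-ends, validity is undecidable when there are no invariants at all.

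## Introduction

A learner that sees only actions has to invent its predicates. SIFT (Gösgens, Jansen, and Geffner 2025) does this by keeping every *feature*, a hypothesis about which actions change a predicate, that the traces do not refute. The features that can never be refuted are called *valid*. They include the hidden non-static predicates and usually others, such as whether a ball is held in Gripper, or where a driver is in Driverlog, on foot or not. The authors observe that these additions behave roughly like derived predicates.

Is this a theorem? The question matters because a learned model can be used on a new instance only after its predicates are given initial values. A definition in terms of the original predicates supplies these values, and also says what the learned predicate means. Yet validity is a condition on arbitrarily long traces over arbitrarily many objects, and it does not mention definitions.

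In this work, the question is answered for instances constrained by any finite set of lifted mutex groups. Either first-order formulas always suffice, or even recursive axioms can fail, and a cycle test tells the two cases apart. The negative result needs no complexity assumption. The analysis also settles two matters left open in the SIFT paper, which gives no bound on the traces needed and suggests that validity may be undecidable.

We begin with an example, related work, and background. We then state the dichotomy, develop its two sides, and classify some standard domains. Proofs are in the appendix.

## Preview

In Gripper, consider the unary feature that is made true by $pick(b,\_,\_)$ and false by $drop(b,\_,\_)$. It is refuted by the trace

$$pick(b,g,r),\ move(r,r'),\ pick(b,g',r'),$$

which is applicable if the ball starts in two rooms. Once the usual invariants exclude such states, the feature is valid and means $\exists g\,carry(b,g)$.

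This formula looks only at objects that the invariants tie to $b$, and there is a reason. A ball determines its room or its gripper, and the state determines the room of the robot. Any two states that agree on these few objects can be glued into one legal state that supports the traces of both. A valid feature of $b$ therefore cannot be required to be true in one and false in the other.

The same gluing works in Blocksworld, but there a block determines a whole tower. We will see that structures of this kind can store the input of an arbitrary computation, and that a valid feature can stand for its outcome.

## Related Work

**Learning from actions:** SIFT builds on LOCM (Cresswell, McCluskey, and West 2013). Its consistent ground features correspond to the regions of Ehrenfeucht and Rozenberg (1990). SYNTH (Jansen, Gösgens, and Geffner 2025) and SIFT+ (Gösgens, Jansen, and Geffner 2026) handle missing action arguments. SIFT+ learns mutex features and has an acyclicity condition of its own, which concerns the order in which implicit arguments can be recovered. The completeness theorems in these works say that suitable traces exist. We know of no earlier result on the definability of valid features or on the decidability of validity.

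**Invariants:** Our mutex groups are those of Helmert (2009). Lin (2004) and Rintanen (2017) verify schematic invariants using few objects. There, a formula is given and single transitions are checked. Here the formula has to be found, and a refutation can be a long trace.

**Amalgamation:** Gluing runs along a shared substructure is the method of Bojańczyk, Segoufin, and Toruńczyk (2013) for register automata over read-only databases. Acyclic key dependencies are also a known source of decidability (Calvanese et al. 2020). Our positive results adapt these ideas to states that the actions rewrite. The main new construction is the converse, which turns any cycle into a valid feature with no definition.

## Background

A domain $D$ has predicates and action schemas over disjoint types. Preconditions and effects are literals over the arguments of the schema. Domains are *well-formed*: the complement of each effect is a precondition. We leave these preconditions implicit in constructions.

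A *state* $s$ is a finite set $O(s)$ of objects together with a set of true atoms. Its *restriction* to a set of objects keeps the atoms whose arguments all lie in that set. An instance $P$ is given by an initial state, and $G(P)$ is its graph of reachable states, with edges labeled by ground actions. A *run* is a path in such a graph, and a *trace* is the action sequence of a run. We write $r$ for the largest arity of a predicate or action.

### Invariants

For a tuple $t$ of distinct positions, $t[u]$ is the tuple of entries of $u$ at these positions. A *mutex group* $\gamma$ of arity $k\ge0$ is a set of patterns $p[t]$ with $|t|=k$, at most one per predicate, all selecting the same types. For a $k$-tuple $o$, let

$$\gamma(o)=\{p(u) : p[t]\in\gamma,\ t[u]=o\}.$$

Given a finite set $\Gamma$ of groups, a state is *legal* if each $\gamma(o)$ contains at most one true atom. In Gripper the groups are $\{atrobby[\,]\}$, $\{at[1],carry[1]\}$, and $\{free[1],carry[2]\}$.

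Throughout, the instances are those with a legal initial state, and $D$ *preserves* $\Gamma$, meaning that its actions map legal states to legal states. The case $\Gamma=\emptyset$ admits all initial states. The domain is *dead-end free* if every $G(P)$ is strongly connected.

### Features and Derived Predicates

A *feature* $f=\langle k,B\rangle$ is a non-empty set $B$ of action patterns $a[t]$ with $|t|=k$. Suppose each pattern has a sign, 0 or 1. A ground action $a(u)$ *raises* $f(o)$ if $t[u]=o$ for some $a[t]\in B$ of sign 1, and *lowers* it if this holds for a pattern of sign 0. It is *neutral* if it does neither.

The signed feature is *consistent* with a graph if, for each $o$, the nodes can be colored 0 and 1 so that raising edges go from 0 to 1, lowering edges go from 1 to 0, and neutral edges keep the color. A plain trace is treated as a chain. The feature is *valid* if one choice of signs is consistent with every $G(P)$. This is the characterization of validity given by Theorems 19 and 20 of the SIFT paper. A valid feature is always taken with such signs.

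A *derived predicate* is one defined by stratified, possibly recursive axioms with first-order bodies (Thiébaux, Hoffmann, and Nebel 2005). As in PDDL, no order on the objects is built in. First-order formulas are the non-recursive case.

## Formulation

The value of a feature in a state is fixed by what can happen to it next.

**Definition 1 (Definitions of features).** The atom $f(o)$ is *forced to 0* in $s$ if some trace from $s$ consists of neutral actions followed by a raising one. It is *forced to 1* if the same holds with a lowering one. A formula or derived predicate $\varphi(x)$ *defines* $f$ if $\varphi(o)$ has the forced value in every legal state where there is one. It *tracks* $f$ if its truth values form a consistent coloring of every $G(P)$.

For a valid feature, a definition is exactly a correct rule for initialization. If $f(o)$ is affected anywhere in $G(P)$, its initial value is forced, and otherwise either value will do. Tracking is stronger.

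The graph that decides our question records how one object can determine another. A *key* of $p$ is an inclusion-minimal set among the sets of positions of the patterns $p[t]$ in $\Gamma$. In a legal state, a true $p$-atom is determined by its arguments at a key.

**Definition 2 (Link graph).** A *link* is a tuple $(p,K,i,j)$, where $K$ is a key of $p$, $i\in K$, and $j$ is a position outside $K$. There is an edge from $(p,K,i,j)$ to $(p',K',i',j')$ if $p[j]$ and $p'[i']$ select the same type and no group contains both patterns. $\Gamma$ is *acyclic* if this graph has no directed cycle, and *cyclic* otherwise.

In Gripper, a ball determines a gripper and a gripper determines a ball, but these links do not form a cycle. The condition on groups recognizes that the second step only retraces the first.

A domain is *over* $\Gamma$ if its invariants are those of $\Gamma$, possibly together with groups of arity 0 on additional predicates. Additional unconstrained predicates are allowed too. These additions do not change the link graph. The main result is:

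**Theorem 3 (Dichotomy).** *For every finite set $\Gamma$ of mutex groups, the following are equivalent:*

1. *$\Gamma$ is acyclic.*
2. *Every valid feature of every domain over $\Gamma$ is defined by a first-order formula.*
3. *Every valid feature of every domain over $\Gamma$ is defined by a derived predicate.*
4. *Feature validity is decidable for the dead-end free domains over $\Gamma$.*

## From Features to Formulas

We first identify the part of a state on which a valid feature can depend.

**Definition 4 (Views).** A set $C$ of objects is *closed* in $s$ if, for every group $\gamma$ and tuple $u$ over $C$, including the empty tuple, every true atom in $\gamma(u)$ has all its arguments in $C$. The *closure* of $o$ is the least closed set containing its entries. The *view* of $o$ in $s$ is the isomorphism type of the restriction of $s$ to this closure, with $o$ marked.

**Definition 5 (View graph).** The nodes of $H_k$ are the views of $k$-tuples in legal states. For each transition from a legal state $s$ to $s'$ by an action $a(u)$, and each $k$-tuple $o$ in $s$, there is an edge from the view of $o$ in $s$ to its view in $s'$. Its label is $\{a[t]:t[u]=o\}$.

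Given a signed feature of arity $k$, the labels tell which edges raise or lower it. Let $S_0$ be the set of views from which a path of neutral edges, possibly empty, leads to a raising edge. Define $S_1$ likewise with a lowering edge.

Consecutive edges of $H_k$ may come from unrelated instances. Even so, the graph has no spurious paths, whether or not $\Gamma$ is acyclic.

**Theorem 6 (Locality).** *Every finite path in $H_k$ is realized, with its views and labels, by a run and a tuple. Any two paths from the same node are realized from the same state and tuple. Hence $S_0\cap S_1=\emptyset$ for every valid feature.*

When $\Gamma$ is acyclic, closures have bounded size, so the views can be listed in a formula.

**Theorem 7 (Definability).** *If $\Gamma$ is acyclic, $H_k$ is finite and computable. Every valid feature $f$ is then defined by a computable first-order formula $\varphi_f(x)$, which says that the view of $x$ is in $S_1$.*

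## Generalization

The view graph also bounds the data needed to refute all invalid features.

**Theorem 8 (Sufficient traces).** *Let $\Gamma$ be acyclic, let $D$ be dead-end free, and let $H_k$ have $N$ nodes. For a signed feature $f$ of arity $k$, the following are equivalent:*

1. *$f$ is valid with these signs.*
2. *$f$ is consistent with all plain traces of at most $N+1$ actions from instances with at most $r(N+1)$ objects.*
3. *No edge of $H_k$ both raises and lowers, no raising edge ends in $S_0$, and no lowering edge ends in $S_1$.*
4. *$\varphi_f$ tracks $f$.*

*In particular, validity is decidable.*

The hypothesis on dead-ends cannot be dropped. The SIFT paper notes that in Grid, some features are refuted only by two traces known to end in the same state. Such a pair of traces can encode a solution to Post's correspondence problem.

**Theorem 9 (Dead-ends).** *Validity is undecidable for $\Gamma=\emptyset$. This holds with one type, predicates and actions of arity at most two, and a nullary feature that is consistent with every plain trace.*

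## Cyclic Invariants

For cyclic $\Gamma$, Theorem 6 still makes the forced values a function of the view. However, this function need not have a computable extension to all views.

**Theorem 10 (Undefinable features).** *Let $\Gamma$ be cyclic.*

1. *Some domain over $\Gamma$ has a valid nullary feature that no derived predicate defines. If all groups have arity at most one, the domain can be taken dead-end free.*
2. *Validity is undecidable for the dead-end free domains over $\Gamma$. Hence the number of objects needed to refute an invalid feature has no computable bound.*

The idea is as follows. The cycle provides chains of any length, and one chain stores a number. The actions assemble a second chain from interchangeable spare objects and use it as memory to run a program on that number. The initial value of the feature must anticipate the program's answer. More spare objects allow longer computations, but beyond a threshold, axioms cannot tell how many there are. A definition would thus predict the answer of every halting computation.

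The delicate point is that the actions must preserve $\Gamma$, and the feature must be valid, in *all* legal states, including those that encode no sensible computation.

## Standard Domains

The table classifies the usual invariants of several domains from the SIFT experiments, with overloaded predicates split by type.

| Domain | Links | Graph |
|---|---|---|
| Gripper | ball → room, ball ↔ gripper | acyclic |
| Ferry | car → location | acyclic |
| Delivery | package ↔ truck, both → cell | acyclic |
| Logistics | package → vehicle, both → location, location → city | acyclic |
| Driverlog | driver ↔ truck, package → truck, all three → location | acyclic |
| Blocksworld | block → block below, block → block above | cyclic |

Theorem 7 applies to the first five rows, and to any other actions that preserve the same invariants. The last row says that some domain over the Blocksworld invariants has an undefinable feature. It does not say that Blocksworld itself has one.

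Theorems 6–8 also hold if legal states must have symmetric road relations, because the restrictions and gluings in the proofs preserve symmetry. This removes the dead-ends caused by one-way roads.

## Discussion

Under acyclic mutex invariants, the extra predicates that SIFT retains in the limit are always derived predicates, and their definitions need no recursion. Under any cyclic invariants, a learned predicate can be correct on all instances and still have no definition by axioms.

The results concern instance families described by mutex groups. Further conventions, such as having exactly two rooms or coordinates that form a line, can make more features valid, and we have not classified them. The bound in Theorem 8 is also a worst-case one, and we have not studied how quickly random traces cover the view graph.

## References

Bojańczyk, M.; Segoufin, L.; and Toruńczyk, S. 2013. Verification of database-driven systems via amalgamation. *PODS*.

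Calvanese, D.; Ghilardi, S.; Gianola, A.; Montali, M.; and Rivkin, A. 2020. SMT-based verification of data-aware processes: a model-theoretic approach. *Math. Struct. Comput. Sci.* 30.

Cresswell, S.; McCluskey, T.; and West, M. 2013. Acquiring planning domain models using LOCM. *Knowl. Eng. Rev.* 28.

Cutland, N. 1980. *Computability*. Cambridge University Press.

Ehrenfeucht, A.; and Rozenberg, G. 1990. Partial (set) 2-structures. *Acta Informatica* 27.

Gösgens, J.; Jansen, N.; and Geffner, H. 2025. Learning lifted STRIPS models from action traces alone: a simple, general, and scalable solution. *ICAPS*.

Gösgens, J.; Jansen, N.; and Geffner, H. 2026. Learning lifted action models from traces with minimal information about actions and states. arXiv:2605.18627.

Helmert, M. 2009. Concise finite-domain representations for PDDL planning tasks. *Artif. Intell.* 173.

Jansen, N.; Gösgens, J.; and Geffner, H. 2025. Learning lifted action models from traces of incomplete actions and states. arXiv:2508.21449.

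Kolaitis, P.; and Vardi, M. 1992. Infinitary logics and 0–1 laws. *Inf. Comput.* 98.

Libkin, L. 2004. *Elements of Finite Model Theory*. Springer.

Lin, F. 2004. Discovering state invariants. *KR*.

Post, E. 1946. A variant of a recursively unsolvable problem. *Bull. AMS* 52.

Post, E. 1947. Recursive unsolvability of a problem of Thue. *J. Symb. Logic* 12.

Rintanen, J. 2017. Schematic invariants by reduction to ground invariants. *AAAI*.

Thiébaux, S.; Hoffmann, J.; and Nebel, B. 2005. In defense of PDDL axioms. *Artif. Intell.* 168.

## Appendix

### Proof of Theorem 3

Statement 1 implies 2 by Theorem 7, and 4 by Theorem 8. Clearly 2 implies 3. If 1 fails, then 3 and 4 fail by Theorem 10. ∎

### Proof of Theorem 6

Let $s$ and $z$ be legal states such that $C=O(s)\cap O(z)$ is closed in $z$. Call a true atom of $z$ *outer* if it has an argument outside $C$. Let $s\triangleright z$ be the state on $O(s)\cup O(z)$ whose true atoms are those of $s$ and the outer atoms of $z$. Its restriction to $O(s)$ is $s$.

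Consider a set $\gamma(u)$. If $u$ lies in $O(s)$, the set contains no outer atom. Indeed, such an atom would put $u$ in $C$, and then all its arguments would be in $C$. If $u$ does not lie in $O(s)$, the set contains no atom of $s$. In both cases its true atoms come from one legal state, so $s\triangleright z$ is legal.

The first case also shows that $O(s)$ is closed in $s\triangleright z$, so tuples over $O(s)$ keep their views. An action reads and changes only atoms over its arguments. Hence, if $s_0,\dots,s_m$ is a run on the objects $O(s)$, then $s_0\triangleright z,\dots,s_m\triangleright z$ is a run with the same actions and views.

Now take two runs, each with a marked tuple, passing through states $s$ and $z$ where the views are equal. Rename the objects of the second run so that the tuples coincide, $O(s)\cap O(z)$ is the closure of the tuple in both states, and the states agree on it. Then $s\triangleright z=z\triangleright s$. Applying $\triangleright z$ to the first run and $\triangleright s$ to the second makes them pass through this common state, with views and labels unchanged.

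Each node and edge of $H_k$ is realized by definition. Joining the end of one run to the start of another realizes all paths, by induction. Joining two starts realizes pairs of paths. Finally, a view in $S_0\cap S_1$ gives an instance whose initial state needs both colors. ∎

### Proof of Theorem 7

Fix a legal state and a $k$-tuple $o$. Let $X_0$ contain the entries of $o$ and the arguments of the true atoms with an empty key. Obtain $X_{m+1}$ from $X_m$ by adding the arguments of every true atom whose arguments at some key lie in $X_m$. The closure is $\bigcup_m X_m$, and legality gives

$$|X_0|\le k+r|\Gamma|,\qquad |X_{m+1}|\le |X_m|+r|\Gamma|(|X_m|+1)^r.$$

Suppose $y\in X_{m+1}\setminus X_m$. Then $y$ occupies a position $j$ of a true $p$-atom $\alpha$ whose arguments at a key $K$ lie in $X_m$. Thus $j\notin K$, and $K\neq\emptyset$ because $y\notin X_0$. If $m=0$, choose any $i\in K$. If $m\ge1$, some $i\in K$ holds an object $x\in X_m\setminus X_{m-1}$, since otherwise $y\in X_m$. This gives a link $(p,K,i,j)$.

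For $m\ge1$, repeat the argument with $x$. It occupies a position $j'$ of a true $p'$-atom $\alpha'$ whose arguments all lie in $X_m$. So $\alpha'\ne\alpha$, and by legality no group contains both $p'[j']$ and $p[i]$. The link for $x$ therefore has an edge to the link for $y$. Continuing gives a walk of $m+1$ links. If the graph is acyclic and has $\ell$ links, the closure is thus $X_\ell$, whose size has a computable bound $c$.

Restrict a transition to the closures of $o$ before and after it, together with the arguments of the action. This preserves legality, applicability, both views, and the label. So $H_k$ can be computed from the states with at most $2c+r$ objects.

For each view, a first-order formula can say that there are distinct objects forming a copy of the view, with $x$ as its marked tuple, and that they form a closed set. Let $\varphi_f$ be the disjunction of these formulas over $S_1$. If $f(o)$ is forced to $b$, its view is in $S_b$. Since $S_0$ and $S_1$ are disjoint, $\varphi_f$ defines $f$. ∎

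### Proof of Theorem 8

The implications $4\Rightarrow1\Rightarrow2$ are immediate.

If 3 fails, $H_k$ has an edge of both signs, or two edges of the same sign joined by at most $N-1$ neutral edges. Realize this path by Theorem 6 and restrict the run to the objects in its actions. The resulting trace violates 2.

Assume 3. Since $D$ is dead-end free, every edge of $H_k$ lies on a cycle, so each connected component is strongly connected. On a component with only neutral edges, $\varphi_f$ is constantly false, which is consistent.

In any other component, every view lies in $S_0\cup S_1$. Every view is also reached by a non-neutral edge followed by neutral ones. By 3, the view is outside $S_0$ if that edge raises, and outside $S_1$ if it lowers. So $S_0$ and $S_1$ partition the component. Raising edges go from $S_0$ to $S_1$, and lowering edges go from $S_1$ to $S_0$. The source of a neutral edge belongs to the set containing its target. This proves 4.

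Validity is decided by checking 3 for each choice of signs. ∎

### Proof of Theorem 9

Given pairs $(w_i,w_i')$ of non-empty words, it is undecidable whether $w_{i_1}\cdots w_{i_n}=w'_{i_1}\cdots w'_{i_n}$ for some non-empty sequence of indices (Post 1946).

We use a finite control made of nullary predicates. Each action requires one control atom to be true and all the others false, and replaces that atom with another. From the control $start$, which is never reentered, actions $left$ and $right$ begin two branches. They share only the final control $stop$, where no action applies.

There are two tapes, one for letters and one for indices. Each has its own unary predicates $A,B$ and a binary predicate $E_c$ for each symbol $c$. The tape operations only add atoms:

| Operation | Requires | Left branch adds | Right branch adds |
|---|---|---|---|
| $open(y)$ | | $A(y)$ | $A(y),B(y)$ |
| $write_c(x,y)$ | $A(x)$ | $E_c(x,y),A(y),B(x)$ | $E_c(x,y),A(y),B(y)$ |
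| $close(x)$ | $A(x)$ | $B(x)$ | not used |

The left branch opens both tapes. Then, one or more times, it chooses $i$, writes $w_i$ on the first tape, and writes $i$ on the second. Finally it closes both tapes. The right branch does the same with $w_i'$, without closing.

Let $f=\langle0,\{left[\,]\}\rangle$. No trace contains $left$ twice, so $f$ is consistent with all plain traces. It is inconsistent with $G(P)$ exactly when both branches reach a common state. Indeed, such a state would need both colors, and if there is none, we can color 1 exactly the states reached through $left$.

A solution to the correspondence problem gives a common state. Start with all tape atoms false and let both branches write along the same sequences of objects.

Conversely, suppose the branches reach a common state, so that they add the same atoms. On one tape, let the left branch perform

$$open(y_0),\ write_{c_1}(x_1,y_1),\ \dots,\ write_{c_m}(x_m,y_m),\ close(x_{m+1}).$$

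By well-formedness, the $y_j$ are distinct, and so are the $x_j$. The right branch adds $A$ and $B$ to the same objects, so $\{x_1,\dots,x_{m+1}\}=\{y_0,\dots,y_m\}$. Each $A(y_j)$ is false until it is added, and hence $x_j\in\{y_0,\dots,y_{j-1}\}$. By induction, $x_j=y_{j-1}$.

The right branch adds the same atoms $E_{c_j}(y_{j-1},y_j)$. Its action that adds the $j$-th one makes $A(y_j)$ true, which the action adding the next one requires. It therefore writes the same word. This holds on both tapes, which gives a solution. So $f$ is valid exactly when there is no solution. ∎

### Proof of Theorem 10

**Segments.** Fix a closed walk of links $(p_h,K_h,i_h,j_h)$, $h=1,\dots,d$, repeating a cycle if necessary so that $d\ge3$. Subscripts of links and variables are taken modulo $d$.

Let $\alpha_h$ be a lifted $p_h$-atom with distinct variables. It has the *joint* $x_{h-1}$ at position $i_h$, the joint $x_h$ at position $j_h$, and variables of its own elsewhere. Those at $K_h\setminus\{i_h\}$ are its *anchors*. If $V_h$ is the set of variables of $\alpha_h$, then $V_h\cap V_{h+1}=\{x_h\}$.

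Two atoms *clash* if they lie in a common set $\gamma(u)$, with variables treated as objects. Minimality of keys and the definition of the edges give:

- **(A)** If $\alpha_h\in\gamma(u)$, then $u$ contains a variable that is not an anchor.
- **(B)** $\alpha_h$ and $\alpha_{h+1}$ do not clash.

A *pointer* is a new unary predicate $R$ with the group $\{R[\,]\}$. Give each anchor a static pointer. A *segment* from $y_0$ to $y_d$ consists of true instances of $\alpha_1,\dots,\alpha_d$, where the $h$-th has $y_{h-1},y_h$ as its joints and has its anchors at their pointers. Since each $K_h$ is a key, at most one segment starts at any object of a legal state.

**The machine.** Let $M$ be a register machine with instructions for zeroing, incrementing, copying, and jumping on equality, which halts by accepting or rejecting. Such machines compute all partial computable functions (Cutland 1980). Introduce:

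- nullary control predicates, including $build$, $acc$, and $rej$, which form one group;
- static pointers $In$ and $Z$;
- movable pointers $Y$, $F$, and $R_i$ for each register $i$;
- an unconstrained unary predicate $Seen$;
- unconstrained static unary predicates $End$, $Fixed$, and $U_1,\dots,U_d$, with a copy for each type.

The *input* of a legal state, if it exists, is the least $e$ such that $e$ consecutive segments of $Fixed$ objects lead from $In$ to an $End$ object.

Each *machine schema* replaces one control atom with another. Tests use the preconditions $R(x),R'(x)$ or $R(x),\neg R'(x)$, where $R'$ is another pointer or $End$. To copy $R'$ to $R$, test whether they differ, and if so move $R$ to the object of $R'$. To zero a register, copy $Z$. To increment $R_i$, first move $F$ along a segment to an object that is not $Seen$, making it $Seen$, and then move $R_i$ along a segment.

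The first machine schema leaves $build$. It requires $Y$ to be at $In$, and $F$ and all $R_i$ to be at $Z$, whose object must be $Seen$. Then, until $Y$ is at an $End$ object, the machine moves $Y$ along a segment of $Fixed$ objects and increments $R_1$. It then executes $M$, halting in $acc$ or $rej$.

These schemas preserve legality and give each legal state at most one successor. Each of their preconditions is either the complement of an effect or concerns a predicate that the schema does not affect. Each schema therefore has an exact inverse, which also preserves legality.

Consider a machine run from any legal $build$ state, and let $z_0,z_1,\dots$ be the objects reached from $Z$ by successive segments. After $m$ increments, $F$ is at $z_m$, the objects $z_0,\dots,z_m$ are distinct because of $Seen$, and every register points to one of them. Equality of pointers thus agrees with equality of numbers, and we obtain:

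- **(C)** If machine actions lead from a legal $build$ state to $acc$ or $rej$, the input exists and $M$ gives that verdict on it.

**Building memory.** A STRIPS precondition cannot say that a set $\gamma(u)$ has no true atom. We therefore use placeholders, whose presence excludes unseen atoms.

For a set $J$ contained in some $V_h$, a *$J$-atom* is a lifted atom of a predicate of $\Gamma$ in which the variables of $J$ fill a key, once each. Distinct new variables, private to the atom, fill the other positions. By minimality of keys:

- **(D)** If a $J$-atom lies in $\gamma(u)$ and $u$ has no private variable, then $u$ lists all of $J$.

Choose a maximal set $W_J$ of pairwise non-clashing $J$-atoms. It is finite, since atoms that differ only in their private variables clash. If $\{j_h\}$ is a key of $p_h$, choose $W_{\{x_h\}}$ to contain the $p_h$-atom $\beta_h$ that has $x_h$ at position $j_h$. Let $W^h=\bigcup_{J\subseteq V_h}W_J$.

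The schema $put_h$ requires:

- $build$ and all atoms of $W^h$;
- $U_h(v)$ for $v\in V_h$, and $\neg U_h(w)$ for the private variables $w$ of $W^h$;
- $\neg Fixed(v)$ for the non-anchors $v\in V_h$.

It adds $\alpha_h$ and deletes the atoms of $W^h$ that clash with $\alpha_h$. By (A), every changed atom has an argument that is not $Fixed$, so the input is unchanged.

We check that $put_h$ preserves legality. Let $\sigma$ be an applicable binding in a legal state. Suppose $\alpha_h\in\gamma(u)$ and $\delta\in\gamma(\sigma(u))$ is true, through the pattern $q[t]\in\gamma$. We must show that $\delta$ is deleted.

Choose a key $K$ of $q$ among the positions of $t$, and let $J$ be the variables of $u$ that $t$ places in $K$. Form the $J$-atom with predicate $q$ and these variables at these positions. By maximality, it clashes with some $\beta\in W_J$ in a set $\gamma'(u')$, and by (D), $u'$ lists $J$. Both $\delta$ and $\sigma(\beta)$ are true and lie in $\gamma'(\sigma(u'))$, so they are equal.

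As $\gamma'$ has only one pattern for $q$, the atom $\beta$ has the variables of $J$ at the same positions in $K$, and private variables elsewhere. The arguments of $\delta$ at $t$ all satisfy $U_h$, so no private variable of $\beta$ is at a position of $t$. Thus $t$ lists exactly $K$, and $\beta\in\gamma(u)$. So $\beta$ clashes with $\alpha_h$, and $\delta$ is deleted.

**Initial states.** The state $s_{e,n}$ consists of the following.

1. One object for each anchor, marked by its pointer, and objects $v^1,\dots,v^n$ for every other variable $v\in\bigcup_h V_h$. The predicate $U_h$ holds of the objects belonging to variables in $V_h$.
2. For each $J$ and each choice of one such object per variable of $J$, a copy of $W_J$ with new objects for its private variables.
3. A chain of $e$ segments on the anchors and new objects, with objects distinct except where consecutive segments require equality. These objects are $Fixed$. The pointers $In$ and $Y$ are at the start of the chain, and $End$ holds at its end.
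4. The control $build$, with $Z$, $F$, all $R_i$, and $Seen$ at $x_0^1$.

This state is legal. By (D), clashing atoms from item 2 would belong to the same copy, which the choice of $W_J$ excludes. A chain atom does not clash with its neighbors, by (B). It shares only anchors with all other atoms of predicates in $\Gamma$, so (A) excludes the remaining clashes.

From $s_{e,n}$, the $put$ actions can build a chain of $n-1$ segments starting at $Z$. For $\ell=1,\dots,n-1$, add instances of $\alpha_1,\dots,\alpha_d$ in order. Bind each non-anchor $v$ to $v^\ell$, except that $\alpha_d$ ends at $x_0^{\ell+1}$. The atom to be added is false: it is not a placeholder, since it has no private object and its positions do not form a key.

It remains to check that the required placeholders are present. By (A), copies on anchors alone are never changed. So the only needed copy that an earlier step can have changed is that of $W_{\{x_g\}}$, at the joint shared with the preceding atom, an instance of $\alpha_g$. An atom of this copy clashes with $\alpha_g$ only if $\{j_g\}$ is a key of $p_g$. In that case $\beta_g$ is the only such atom, since any other would also clash with $\beta_g$. The instance of $\alpha_g$ just added can then stand in for $\beta_g$ in the precondition of $put_{g+1}$, because its other arguments do not satisfy $U_{g+1}$. By (B), it is not deleted. Consequently:

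- **(E)** If $M$ halts on $e$, then for all large $n$, a state with its verdict is reachable from $s_{e,n}$ by $put$ actions followed by machine actions.

**Components.** Consider the undirected graph on legal states whose edges are the machine and $put$ transitions. The input, or its absence, is constant on each component.

We use an observation that goes back to Post (1947). If a state is joined to a halting state $s$ by machine edges in either direction, its forward run reaches $s$. Indeed, by determinism and because $s$ has no machine successor, this property passes across each machine edge in both directions.

The $put$ edges join only $build$ states. So a component without a $build$ state has at most one halting state. In any other component, each halting state is reached by the machine from the $build$ state nearest to it, and (C) applies. Therefore:

- **(F)** No component contains both verdicts. If $M$ accepts no input, no component contains both $acc$ and $build$.

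**Part 1.** Let $M$ run the $e$-th program on input $e$, rejecting if the result is 0 and accepting if it is any other number. The domain has the machine schemas, their inverses, the $put$ schemas, and two nullary actions. The action $up$ replaces $acc$ with $rej$, and $down$ does the reverse. Let $f=\langle0,\{up[\,],down[\,]\}\rangle$.

Color a state 1 if its component contains a $rej$ state, and 0 otherwise. By (F), this coloring is consistent with $up$ raising and $down$ lowering, so $f$ is valid. The two signs must differ, as $up,down$ is a trace, and exchanging them only negates a definition. By (E), for large $n$, the feature is forced to 0 in $s_{e,n}$ if $M$ accepts $e$, and to 1 if $M$ rejects $e$.

Suppose a derived predicate $\varphi$ defines $f$. Stratified axioms are expressible in least fixed-point logic. Hence there is a number $\nu$ such that $\varphi$ agrees on any two finite structures on which Duplicator wins the infinite $\nu$-pebble game (Kolaitis and Vardi 1992; Libkin 2004, Ch. 11).

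Each object of $s_{e,n}$ is specified by a name from a set independent of $n$, together with at most $r$ indices from $\{1,\dots,n\}$. Atoms and equalities depend only on the names and on which indices are equal to each other or to 1. For $n,n'\ge n_0=\nu r+1$, Duplicator therefore wins on $s_{e,n}$ and $s_{e,n'}$ by copying names and maintaining a bijection, fixing 1, between the indices in use.

Let $g(e)$ be the value of $\varphi$ in $s_{e,n_0}$. This is a total computable function. It is 0 when $M$ accepts $e$ and 1 when $M$ rejects $e$. Let $e$ be the index of a program for $g$. If $g(e)=0$, then $M$ rejects $e$, so $g(e)=1$. If $g(e)=1$, then $M$ accepts $e$, so $g(e)=0$. This is a contradiction.

If all groups have arity at most one, there are no anchors. Replace the $put$ schemas with one schema that, under $build$, exchanges the $j_d$-th arguments of two true $p_d$-atoms, provided these arguments are not $Fixed$. It is its own inverse and preserves the input. It preserves legality because it does not change how often an object fills each position.

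In $s_{e,n}$, replace items 1 and 2 with one segment starting at $Z$ and $n$ disjoint chains of two segments, all on new objects. Exchanging the end of the chain from $Z$ with the middle object of an unused chain lengthens the former by one segment. Thus (E), (F), and the pebble argument still hold, and every action is now reversible.

**Part 2.** Given a program $M_0$, let $M$ discard its input, run $M_0$, and accept if it halts. Use the machine schemas and their inverses, without $put$. Now let $up$ replace $acc$ with $build$, and let $down$ do the reverse. Every action has an inverse, so the domain is dead-end free. Take $f$ as before.

If $M_0$ does not halt, color 1 the components that contain a $build$ state. By (F), this coloring is consistent, so $f$ is valid.

If $M_0$ halts, (E) gives a legal $build$ state from which machine actions lead to $acc$. Start from this state with its control changed to $acc$. The trace consisting of $up$, those machine actions, and $up$ again refutes $f$ for every choice of signs. So $f$ is valid exactly when $M_0$ does not halt.

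Finally, a computable bound on the number of objects would make validity decidable by exhaustive search. ∎
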